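# UNDECIDABILITY OF CONTROL LIMIT OPTIMALITY UNDER NONSTATIONARY DETERIORATION

Claude

*Autonomous unpublished manuscript*

The optimality of control limit maintenance policies is usually derived from conditions that can be read off the costs and transition probabilities. An exception is the repair–replacement model of Benyamini and Yechiali, in which deterioration depends on both state and cumulative age. Their theorem assumes a superadditivity condition on the optimal cost function, and they asked for conditions that are explicit and less restrictive. We show that, when control limits are required for every finite horizon, the two demands are incompatible: no condition that an algorithm can verify is both implied by theirs and sufficient. This holds for an unlimited life span, one fixed transition matrix with increasing failure rate, and costs that vary along a line segment and stop changing at age three.

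Two related questions are also settled. In the replacement-only model, optimality of control limits for every finite horizon becomes undecidable once the usual condition on the difference between replacement and operating costs is dropped at one pair of adjacent states. In the repair–replacement model under the infinite-horizon discounted or average cost criterion, optimality of control limits for every finite life span is undecidable, and for one life span given in binary it is EXPTIME-complete. The constructions rest on exact limiting ties between actions, and all results concern exact optimality.

## 1. INTRODUCTION

Much of maintenance theory consists of theorems of one type: if the data of a model satisfy certain inequalities, then a control limit policy (CLP) is optimal. The hypotheses are checked once, without solving the model, and the conclusion typically holds for every planning horizon. Derman [4] and Kolesar [7] proved such theorems for replacement under an increasing failure rate (IFR). Douer and Yechiali [5] and Kurt and Kharoufeh [9] admitted repairs. Sufficient conditions for monotone policies in general Markov decision processes are given by Puterman [12] and have been weakened by Krishnamurthy [8].

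Benyamini and Yechiali [3] let all the data depend on the system's cumulative age, which is reset by replacement but not by repair. They found that the classic inequalities no longer suffice when repairs are allowed, and recovered the control limit form by assuming superadditivity of the expected optimal future cost. This assumption involves the solution of the model. They therefore asked for explicit and less restrictive conditions. They also asked for finer substitutes for the condition that operating costs grow faster than replacement costs.

In this paper we show that the first request cannot be met, if "less restrictive" is taken in its logical sense and the conclusion is to hold for all finite horizons. We construct a family of models that satisfy all the explicit conditions of [3] and encode the inputs of a universal Turing machine. If the machine runs forever, the superadditivity condition holds. If it halts, there is a horizon for which no CLP is optimal. Every condition lying between the hypothesis and the conclusion of their theorem is therefore undecidable. For the second request, we show that no explicit substitute can be both necessary and sufficient. Explicit sufficient conditions that are stronger than those of [3], or incomparable with them, are not excluded.

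The closest earlier result is that of Balaji, Kiefer, Novotný, Pérez, and Shirmohammadi [2]. They showed that value iteration in an unrestricted finite Markov decision process can execute counter programs, and deduced that finite-horizon optimization is EXPTIME-complete. Varonka and Watanabe [16] found decidable cases of a reachability problem for value iteration. Akshay, Antonopoulos, Ouaknine, and Worrell [1] connected questions on Markov chains with linear recurrences, and Madani, Hanks, and Condon [10] proved undecidability under partial observation.

The construction in [2] uses many states with unrelated decisions. In our setting the states are observed and totally ordered, deterioration is IFR, and the optimal policy must keep a control limit form for as long as the computation lasts. We therefore pass the entire computation through one binary decision per period.

The paper is organized as follows. Section 2 defines the models and the notion of a verifiable condition. Section 3 reduces a Turing machine to a scalar recurrence, and Section 4 embeds such recurrences in IFR processes. Section 5 treats the replacement-only model. Section 6 contains the main result, on the repair–replacement model. Section 7 treats the infinite-horizon criteria.

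## 2. MODELS AND VERIFIABLE CONDITIONS

We use the model of [3]. The states are $0,\dots,N$, where $N$ denotes failure, and $(i,t)$ is a system in state $i$ at age $t$. Operating at $(i,t)$ for one period costs $R_i(t)$ and leads to $(j,t+1)$ with probability $P_{ij}(t+1)$. Before it operates, the system may be repaired to $(k,t)$, $k<i$, at cost $C_{ik}(t)$, or replaced by a system at $(0,0)$ at cost $B_i(t)$. Replacement is compulsory in state $N$ and at the life span $T^*\le\infty$. In the replacement-only model there are no repairs.

Fix a rational discount factor $0<\alpha<1$. The optimal cost for horizon $T$ satisfies $\Phi^0=0$ and

$$
\begin{aligned}
Q^T(k,t)&=R_k(t)+\alpha\sum_{j=0}^N P_{kj}(t+1)\Phi^{T-1}(j,t+1),\\
\Phi^T(i,t)&=\min\Big\{Q^T(i,t),\ \min_{k<i}\big[C_{ik}(t)+Q^T(k,t)\big],\ B_i(t)+Q^T(0,0)\Big\},\qquad t\ge1.
\end{aligned}
\tag{1}
$$

Only the last term is present if $i=N$ or $t=T^*$.

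Rank the actions in the order do nothing, repair, replace. A decision rule is a *CLP* if the rank of its action is increasing in both $i$ and $t$; with repairs, this is the 3-way CLP of [3]. Monotonicity is always meant in the weak sense. A model has the *control limit property* if, for every $T\ge1$, some CLP attains all the minima in (1).

The following are Conditions 6.1–6.6 of [3]. They refer only to data that appear in (1).

**Condition 2.1:** The costs $R_i(t)$, $B_i(t)$, and $C_{ik}(t)$ increase in $i$ and $t$.

**Condition 2.2:** For $i<N$, the one-period costs $R_i(t)$, $C_{ik}(t)+R_k(t)$, and $B_i(t)+R_0(0)$ of the available actions are in increasing order.

**Condition 2.3 (IFR):** Every tail sum $\sum_{j\ge k}P_{ij}(t)$ increases in $i$ and $t$.

**Condition 2.4:** The differences $B_i(t)-R_i(t)$, $B_i(t)-C_{ik}(t)-R_k(t)$, and $C_{ik}(t)+R_k(t)-R_i(t)$ decrease in $i$ and $t$.

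**Condition 2.5:** $C_{ik}(t)\le C_{ij}(t)+C_{jk}(t)$ and $B_i(t)\le C_{ik}(t)+B_k(t)$.

**Condition 2.6:** For every $T$, the function $\sum_jP_{ij}(t)\Phi^T(j,t)$ is superadditive; that is, its increments in $i$ increase in $t$.

By [3, Theorems 1 and 5], the control limit property follows from Conditions 2.1–2.4 in the replacement-only model, and from Conditions 2.1–2.6 in the repair–replacement model. If $P$ is IFR and independent of age, then superadditivity of every $\Phi^T$ implies Condition 2.6, because $P$ maps increasing functions to increasing functions.

We consider models whose data are rational and constant from some given age on, so that a model is a finite list of numbers. A condition on such models is *verifiable* if some algorithm, given the list, stops exactly when the condition holds. This is a generous reading of "explicit." It includes every decidable condition, such as a finite system of polynomial inequalities with rational coefficients. It also includes every condition asserting the existence of a finite, checkable certificate.

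A *segment of models* is a family indexed by $\xi\in[0,1]$ whose members share one rational, age-independent transition matrix with positive entries. Their costs are nonnegative affine functions of $\xi$ with rational coefficients.

## 3. A UNIVERSAL RECURRENCE

Fix a universal Turing machine $\mathcal U$ with polynomial simulation overhead. It has one two-way tape with symbols $0$ (blank) and $1$. Its initial state is never re-entered, and its halting state is a different state that is never left. We use two standard facts. The set of inputs on which $\mathcal U$ does not halt is not recursively enumerable. Deciding whether it halts on a given input within $m$ steps, with $m$ in binary, is EXPTIME-hard.

The *code* of a binary word $\omega=\omega_1\omega_2\dots$ is $\xi(\omega)=\sum_i2\omega_i3^{-i}\in[0,1]$. We write $x^+=\max(x,0)$. The first lemma is a version of the simulation of Siegelmann and Sontag [14].

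**LEMMA 1:** *There is a list of instructions*

$$z_j\leftarrow\Big(w_{j0}+\sum_{i\ne j}w_{ji}z_i\Big)^+,\qquad j=1,\dots,d,$$

*with rational $w_{ji}$, with each $w_{j0}$ a rational affine function of $\xi$, and with $w_{10}=1$, that has the following property. Let $\xi=\xi(\omega)$, start with all registers at zero, and execute the list repeatedly. Then all registers remain in $[0,2]$. After $m$ rounds, $z_d=1$ if $\mathcal U$ halts on $\omega$ within $m$ steps, and $z_d=0$ otherwise.*

**PROOF:** If $v$ is a code, its first symbol is $\operatorname{top}(v)=(3v-1)^+-(3v-2)^+$. Deleting this symbol gives the code $3v-2\operatorname{top}(v)$, and prefixing a symbol $\beta$ gives $(v+2\beta)/3$.

We store the code $\ell$ of the tape to the left of the head, the code $v$ of the remaining tape, and an indicator $y_p$ of each noninitial state $p$. The indicator of the initial state is $y_0=1-\sum_{p\ne0}y_p$. Each intermediate quantity below has its own register.

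A round begins with the dummy instruction $z_1\leftarrow1$. It computes $(\xi+y_0-1)^+$ and adds this to $v$, obtaining $v'$. This loads the input in the first round and has no later effect. The round then computes the four positive parts defining $\operatorname{top}(\ell)$ and $\operatorname{top}(v')$, and the indicators

$$I_{p1}=(y_p+\operatorname{top}(v')-1)^+,\qquad I_{p0}=(y_p-\operatorname{top}(v'))^+$$

of the transition rule that applies.

Performing the write and move of any rule $(p,\beta)$ on the current tape gives codes $\ell_{p\beta},v_{p\beta}\in[0,1]$. These are affine in the quantities already available. Compute $(\ell_{p\beta}+I_{p\beta}-1)^+$ and $(v_{p\beta}+I_{p\beta}-1)^+$ for every rule, and store the respective sums as the new $\ell$ and $v$. Finally, set each stored $y_p$ to the sum of the indicators of the rules leading to $p$, treating the halting state last. One round thus performs one step of $\mathcal U$. ■

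We now replace the registers by the past values of a single sequence. The idea of folding a network into one unit with delayed feedback appears, for example, in Stelzer et al. [15]. Here we need a version in which all feedback weights are constant in time and have the same strict sign.

Write $(g*u)_n=\sum_{1\le k<n}g_ku_{n-k}$, extending a finite sequence $g$ by zeros. Call a sequence $(F_n)_{n\ge1}$ *admissible* if it is eventually periodic and each term is a rational affine function of $\xi$ that is positive on $[0,1]$.

**LEMMA 2:** *There are integers $1<\nu<L$, rationals $h_1=1$ and $h_2,\dots,h_{L-2}\ge1$, and an admissible sequence $a$, with $a_1=1$ and $a_n\ge3$ for $n\equiv\nu\pmod L$, such that the solution of*

$$x_n=a_n-(h*x^+)_n,\qquad n\ge1,\tag{2}$$

*has the following properties when $\xi=\xi(\omega)$. For all $n$, $x_n\le3$. For $n=(m-1)L+\nu$,*

$$(x_{n-1}^+,x_n)=\begin{cases}(1,2)&\text{if }\mathcal U\text{ halts on }\omega\text{ within }m\text{ steps},\\(0,3)&\text{otherwise.}\end{cases}$$

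**PROOF:** Put $p_j=2^{j+1}-3$, $L=2^{d+2}$, and $\nu=p_d+1$. For $i\ne j$, let $k_{ji}$ be the residue of $p_j-p_i$ modulo $L$. These residues are distinct multiples of $4$ between $4$ and $L-4$. For a large integer $H$, set

$$h_1=1,\qquad h_{k_{ji}-1}=H+w_{ji},\qquad h_k=H\quad\text{for all other }k\le L-2.$$

For $n\equiv p_j\pmod L$, let $J_n=\{i\ne j:k_{ji}<n\}$ and set

$$a_n=w_{j0}+3\sum_{i\in J_n}(H+w_{ji}),\qquad a_{n+1}=3+3H|J_n|.$$

Call all remaining times *idle*, and set $a_n=1$ at those times. The set $J_n$ is empty only for $n=1$, and contains every $i\ne j$ when $n>L$. Hence $h$ and $a$ have the stated form for large $H$.

We claim that at the successive times $n\equiv p_j$, the number $x_n^+$ is the value assigned to $z_j$ in the successive rounds, and $x_{n+1}=3-x_n^+$. We also claim that $x_n^+=0$ at idle times. Suppose this holds before time $n$.

If $n\equiv p_j$, then $J_n$ lists the other registers that have already been assigned; the rest are zero. For $i\in J_n$, the latest values $z_i$ and $3-z_i$ occur at lags $k_{ji}$ and $k_{ji}-1$. There are no other nonzero terms at lags up to $L-2$. Therefore

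$$x_n=a_n-\sum_{i\in J_n}\big[Hz_i+(H+w_{ji})(3-z_i)\big]=w_{j0}+\sum_{i\ne j}w_{ji}z_i.$$

At time $n+1$ both members of each pair have weight $H$, and $x_n^+$ has weight $1$. Thus $x_{n+1}=3-x_n^+\in[1,3]$.

If $n$ is idle, the most recent term of the form $3-z_i$ lies within $L-2$ periods. Its value and its weight are both at least $1$, so $x_n\le0$. This proves the claim, and Lemma 1 completes the proof. ■

For every $\xi\in[0,1]$, Eq. (2) gives $x_1=1$ and $0\le x_n^+\le a_n$. We may therefore fix an integer $X\ge3$ that bounds $a_n$ and $|x_n|$ for all $n$ and $\xi$. We set $x_0=a_0=-1$.

If $\mathcal U$ halts on $\omega$ in exactly $m$ steps, put $n^*=(m-1)L+\nu$. If it does not halt, put $n^*=\infty$.

## 4. FROM RECURRENCES TO DETERIORATION PROCESSES

The past of the recurrence will be stored in the increments $\nabla V(i)=V(i)-V(i-1)$ of a cost function. An IFR matrix acts on these increments through a nonnegative matrix (see Keilson and Kester [6]). Conversely, every sufficiently small nonnegative matrix arises in this way.

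**LEMMA 3:** *Let $\gamma>0$, and let $M$ be a nonnegative $q\times q$ matrix with column sums less than $\gamma/(q+1)$. There is an IFR stochastic matrix $\Pi$ on $\{0,\dots,q\}$, with positive entries, such that*

$$\nabla(R+\gamma\Pi V)=\nabla R+M\nabla V\tag{3}$$

*for all vectors $R,V$. It is rational if $\gamma$ and $M$ are.*

**PROOF:** Define $\Pi$ by the tail sums

$$\sum_{j\ge k}\Pi_{ij}=1-\frac{k}{q+1}+\frac1\gamma\sum_{l=1}^{i}M_{lk},\qquad k=1,\dots,q.$$

These increase in $i$, and the bound on the column sums makes every entry positive. Equation (3) follows by summation by parts. ■

**LEMMA 4:** *Let $F$ be admissible. Let $g$ be a sequence of positive rationals that is either finite (possibly empty) or eventually periodic. There is a finite set of nodes on which, for every sufficiently small rational $\lambda>0$, one can define a nonnegative matrix $M$ and nonnegative vectors $b,r$ with these properties:*

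1. *$M$ and $b$ are rational, independent of $\xi$, and $O(\lambda)$. The entries of $b$ sum to $\lambda g_1$. The vector $r$ is rational affine in $\xi$.*
2. *For every real sequence $u$ with $u_0=0$, the vectors*

$$\Delta_0=0,\qquad\Delta_n=r+M\Delta_{n-1}+\lambda^{n-1}u_{n-1}b\tag{4}$$

*have coordinate sums $1-\lambda^n[F_n-(g*u)_n]$ for $n\ge1$.*

**PROOF:** Consider a positive sequence $\varphi$ that is finite or has eventually periodic ratios $\varphi_{k+1}/\varphi_k$. Form a chain of nodes with $M_{k+1,k}=\varphi_{k+1}/\varphi_k$. In the finite case the chain ends with the sequence. If the ratios have period $p$ for $k>k_0$, identify node $k_0+p+1$ with node $k_0+1$. In either case, an amount $\varphi_1$ placed at the first node becomes $\varphi_k$ after $k-1$ multiplications by $M$.

Take one chain with $\varphi_k=\lambda^kg_k$, and let $b$ equal $\varphi_1$ at its first node. This chain contributes $\lambda^n(g*u)_n$ to the sum.

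If $F$ does not depend on $\xi$, take a second chain with

$$\varphi_1=1-\lambda F_1,\qquad\varphi_k=\lambda^{k-1}(F_{k-1}-\lambda F_k)\quad(k\ge2),$$

and let $r$ equal $\varphi_1$ at its first node. Since $F$ takes finitely many positive values, these terms are positive for small $\lambda$. Their ratios are $O(\lambda)$ and eventually periodic, with $k_0$ and $p$ independent of $\lambda$. The contribution is $\varphi_1+\dots+\varphi_n=1-\lambda^nF_n$.

For general $F$, take two such chains, for $\xi=0$ and $\xi=1$, and multiply their entries of $r$ by $1-\xi$ and $\xi$, respectively. All unspecified entries are zero. ■

We call this system the *block* $(g,F)$. The next two sections use the same pair of blocks. Put

$$\theta_n=\begin{cases}5/2&n\equiv\nu\pmod L,\\-X-1&\text{otherwise.}\end{cases}$$

Then $a-\theta$ is admissible. Choose a rational $0<\varepsilon<1$ for which $a-\varepsilon(a-\theta)$ is admissible too. Place the block $(\varepsilon h,\varepsilon(a-\theta))$ on nodes $1,\dots,s$ and the block $((1-\varepsilon)h,a-\varepsilon(a-\theta))$ on nodes $s+1,\dots,e-1$.

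Let $M,b,r,\Delta_n$ refer to the combined system, with $u_n=x_n^+$, and put $\sigma_n=\varepsilon(x_n-\theta_n)$. Lemma 4 gives, for $n\ge1$,

$$S_n:=\sum_{i=1}^s\Delta_n(i)=1-\lambda^n\sigma_n,\qquad\sum_{i=1}^{e-1}\Delta_n(i)=2-\lambda^nx_n,\qquad\sum_i b_i=\lambda.\tag{5}$$

We set $S_0=S_{-1}=0$. The sequence $\sigma$ is uniformly bounded, and $\sigma_1>0$ for all $\xi$. For $\xi=\xi(\omega)$, Lemma 2 gives

$$\sigma_n\ge\varepsilon/2\quad(n<n^*),\tag{6}$$

and, if $n^*<\infty$,

$$\sigma_{n^*}=-\varepsilon/2,\qquad\sigma_{n^*+1}\ge\varepsilon,\qquad x_{n^*}=2.\tag{7}$$

Thus the first negative term of $\sigma$ signals that the machine has halted. Below, $\lambda$ is a sufficiently small positive rational. Since all our bounds are uniform, it can be chosen independently of $\xi$ and $n$.

## 5. REPLACEMENT-ONLY MODEL

We first ask what can take the place of Condition 2.4 when there are no repairs.

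**THEOREM 1:** *There is a segment of replacement-only models, with $T^*=\infty$ and age-independent costs, that satisfies Conditions 2.1–2.3, and satisfies Condition 2.4 except between one pair of adjacent states, in which the model $\xi(\omega)$ has the control limit property if and only if $\mathcal U$ does not halt on $\omega$. Hence, under Conditions 2.1–2.3, no verifiable condition is necessary and sufficient for this property.*

**PROOF:** Let $N=e+1$. Extend $M$ to the indices $1,\dots,N$ by placing $b$ in column $N$ and zeros in all other new entries. Apply Lemma 3 with $\gamma=\alpha$, and let $P$ consist of the rows $i<N$ of $\Pi$. Define the costs by

$$R_0=0,\qquad\nabla R=r\ \text{ on the nodes},\qquad\nabla R(e)=1,\qquad B_i=\begin{cases}1&i\le s,\\3&i>s.\end{cases}$$

Conditions 2.1 and 2.3 hold, and $B_i-R_i$ can increase only between $s$ and $s+1$.

The solution of (1) is independent of age. Write $W_n=Q^n$ and $V_n=\Phi^n$. The advantage of doing nothing over replacement is

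$$D_n(i)=B_i+W_n(0)-W_n(i).$$

Suppose that $\nabla W_n=\Delta_n$ on the nodes, as is true for $n=1$. Since $\nabla W_n(e)=1$, Eq. (5) gives

$$D_n(s)=\lambda^n\sigma_n,\qquad D_n(e-1)=1+\lambda^nx_n>0,\qquad D_n(e)=\lambda^nx_n.\tag{8}$$

Moreover, $D_n$ decreases on each of $\{0,\dots,s\}$ and $\{s+1,\dots,e\}$. Taking $n=1$ proves Condition 2.2 for every $\xi$.

If $\sigma_n>0$, doing nothing is optimal in all states below $e$. Then $\nabla V_n=\Delta_n$ on the nodes, and $\nabla V_n(N)=D_n(e)^+=\lambda^nx_n^+$. Equations (3) and (4) yield $\nabla W_{n+1}=\Delta_{n+1}$ on the nodes. By (6), Eq. (8) therefore holds for all finite $n\le n^*$.

If $n^*=\infty$, the control limit $e$ or $e+1$ is optimal for every horizon. Otherwise (7) gives $D_{n^*}(s)<0<D_{n^*}(e)$. Replacement is then the only optimal action in state $s$, and doing nothing is the only optimal action in the worse state $e$.

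A verifiable characterization of the control limit property would thus make the nonhalting inputs of $\mathcal U$ recursively enumerable, which is impossible. ■

The model in Theorem 1 is a stationary Markov decision process with two actions, increasing costs, and stochastically monotone transitions. The theorem therefore also rules out a verifiable characterization of the finite Markov decision processes that have monotone optimal rules for all horizons.

## 6. REPAIR–REPLACEMENT MODEL

We now keep all of Conditions 2.1–2.5 and separate the hypothesis of [3, Theorem 5] from the failure of its conclusion.

**THEOREM 2:** *There is a segment of repair–replacement models, with $T^*=\infty$ and costs constant from age $3$ on, that satisfies Conditions 2.1–2.5 and has the following properties for $\xi=\xi(\omega)$.*

1. *If $\mathcal U$ does not halt on $\omega$, then $\Phi^T$ is superadditive for every $T$. In particular, Condition 2.6 holds.*
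2. *If $\mathcal U$ halts on $\omega$, there are a horizon and a state for which the only optimal action is to repair at age $1$, to do nothing at age $2$, and to repair at age $3$. In particular, the control limit property fails.*

**PROOF:** The proof has five steps.

**1. The model.** Let $f=e+3$ and $N=f+1$. Put $\gamma=\alpha/2$ and $\mu=\gamma/(4N)$; note that $\mu$ is independent of $\lambda$. Extend the matrix $M$ of Section 4 to the indices $1,\dots,f$ by placing $b$ in column $e+1$ and setting

$$M_{e+2,k}=\mu\quad(1\le k\le s),\qquad M_{f,e+2}=\mu.$$

All other new entries are zero. The column sums are at most $\mu+O(\lambda)$, so Lemma 3 provides a matrix $\Pi$ on $\{0,\dots,f\}$. Set $P_{ij}=\Pi_{ij}/2$ for $j<N$, and $P_{iN}=1/2$.

At every age, let $R_0(t)=0$ and let the increments of $R(t)$ on the nodes be $r$. Then $R_{e-1}(t)=2-\lambda$ by (5). The remaining increments are:

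| Age | $e$ | $e+1$ | $e+2$ | $f$ |
|---|---|---|---|---|
| $t\le2$ | $0$ | $0$ | $0$ | $1-\mu-\mu^2$ |
| $t\ge3$ | $1$ | $\lambda$ | $\mu$ | $1$ |

The maintenance costs are

$$
\begin{gathered}
C_{i0}(t)=\max\{3,R_i(t)\},\qquad C_{ik}(t)=5\quad(k\ge1),\\
B_i(t)=100\quad(i<N),\qquad B_N(t)=100+20\min(t,3).
\end{gathered}
$$

We have $0\le R_i(t)<5$, and the increments of $R(t)$ are nonnegative and increase in $t$. Also, $C_{i0}(t)-R_i(t)=(3-R_i(t))^+$. Conditions 2.1, 2.2, 2.4, and 2.5 follow directly. Condition 2.3 follows from Lemma 3.

**2. Removing replacements.** On the states $i\le f$, define $V_0^t=0$ and

$$W_n^t=R(t)+\gamma\Pi V_{n-1}^{t+1},\qquad V_n^t(i)=\min\{W_n^t(i),\,C_{i0}(t)+W_n^t(0)\},$$

where $C_{00}(t)=3$. By induction, these functions increase in $i$ and take values in $[0,10]$. They are independent of $t$ for $t\ge3$. Define also

$$E_0^t=0,\qquad E_n^t=\gamma\big[E_{n-1}^{t+1}+\Phi^{n-1}(N,t+1)\big].$$

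For $n\ge1$ we have $\Phi^n(N,t)=B_N(t)+Q^n(0,0)$. Since $\gamma\le1/2$, the difference $E_n^{t+1}-E_n^t$ is zero for $t\ge2$, lies in $[0,10]$ for $t=1$, and lies in $[0,15]$ for $t=0$.

We claim that, for $i<N$,

$$Q^n(i,t)=W_n^t(i)+E_n^t,\qquad\Phi^n(i,t)=V_n^t(i)+E_n^t.\tag{9}$$

The second identity for $n-1$ gives the first for $n$. Repair to $k\ge1$ is then strictly worse than repair to $0$. Replacement costs at least $100+E_n^0$, while doing nothing costs at most $10+E_n^t\le35+E_n^0$. This proves the second identity for $n$.

Consequently, the optimal action at $(i,t)$ with $i<N$ is determined by the sign of

$$D_n^t(i)=C_{i0}(t)+W_n^t(0)-W_n^t(i).$$

It is to do nothing if the sign is positive, and to repair to $0$ if it is negative.

**3. Ages $t\ge3$.** Suppose that $\nabla W_n^3=\Delta_n$ on the nodes, as is true for $n=1$. By (3), the increments of $W_n^3$ at $e$ and $e+1$ are $1$ and $\lambda$. Those at $e+2$ and $f$ are at least $\mu$ and $1$. The repair cost equals $3$ through state $e+1$ and then rises by $\mu$ and by $1$. Hence

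$$
\begin{gathered}
D_n^3(e-1)=1+\lambda^nx_n>0,\qquad D_n^3(e)=\lambda^nx_n,\\
D_n^3(f)\le D_n^3(e+2)\le D_n^3(e+1)=\lambda^nx_n-\lambda\le0.
\end{gathered}
\tag{10}
$$

The last inequality is strict for $n\ge2$. We list increments in the order (nodes; $e$, $e+1$, $e+2$, $f$). Then (10) gives

$$\nabla V_n^3=\big(\Delta_n;\ 1-\lambda^n(-x_n)^+,\ \lambda^nx_n^+,\ \mu,\ 1\big).\tag{11}$$

Equations (3) and (4) now yield $\nabla W_{n+1}^3=\Delta_{n+1}$ on the nodes. Thus (10) and (11) hold for all $n\ge1$.

**4. Ages $2$ and $1$.** From (3) and (11),

$$\nabla W_n^2=\big(\Delta_n;\ 0,\ 0,\ \mu S_{n-1},\ 1-\mu-\mu^2\mathbf 1_{\{n=1\}}\big).\tag{12}$$

At these ages, repair to $0$ costs $3$ in every state. Since

$$D_n^2(e+2)=1+\lambda^nx_n-\mu S_{n-1}>0,$$

we have $V_n^2=W_n^2$ through state $e+2$. Column $f$ of $M$ is zero, so another application of (3) gives

$$\nabla W_n^1=\big(\Delta_n-\lambda^{n-1}x_{n-1}^+b;\ 0,\ 0,\ \mu S_{n-1},\ 1-\mu-\mu^2(1-S_{n-2})\big).\tag{13}$$

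Summing the increments and using (5), we obtain $D_1^2(f)=\lambda+\mu+\mu^2$ and

$$D_n^2(f)=\lambda^{n-1}\big[\mu\sigma_{n-1}+\lambda x_n\big],\qquad n\ge2,\tag{14}$$

$$D_n^1(f)=\lambda^{n-2}\big[\mu^2\sigma_{n-2}+\lambda\mu\sigma_{n-1}+\lambda^2(x_n+x_{n-1}^+)\big],\qquad n\ge3.\tag{15}$$

The sequences $x$ and $\sigma$ are uniformly bounded. For small $\lambda$, each bracket therefore has the sign of its first term whenever the corresponding term of $\sigma$ has absolute value at least $\varepsilon/2$.

**5. The two cases.** Suppose that $\mathcal U$ does not halt. By (6), $S_n\le1$ for all $n$. By (14), $D_n^2(f)>0$ for all $n$, so $V_n^2=W_n^2$. Since $V_n^1$ is the minimum of the increasing function $W_n^1$ and a constant, $\nabla V_n^1\le\nabla W_n^1$. Comparing (11)–(13) coordinate by coordinate gives

$$\nabla V_n^1\le\nabla W_n^1\le\nabla W_n^2=\nabla V_n^2\le\nabla V_n^3.$$

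By (9), the increments of $\Phi^n$ through state $f$ increase with age.

It remains to check the increment at $N$. For $t=1,2$, Step 2 gives

$$\Phi^n(f,t+1)-\Phi^n(f,t)\le10+10=\Phi^n(N,t+1)-\Phi^n(N,t).$$

For $t\ge3$ both differences vanish. Thus $\Phi^n$ is superadditive.

Suppose instead that $\mathcal U$ halts, and take $n=n^*+2$. By (7), (10), (14), and (15),

$$D_n^1(f)<0,\qquad D_n^2(f)>0,\qquad D_n^3(f)<0.$$

This proves the second assertion. ■

**COROLLARY 1:** *Among repair–replacement models satisfying Conditions 2.1–2.5, no verifiable condition is both implied by Condition 2.6 and sufficient for the control limit property. Every verifiable sufficient condition fails for infinitely many models that satisfy Conditions 2.1–2.6.*

**PROOF:** By Theorem 2, a condition with both properties would hold for the model $\xi(\omega)$ exactly when $\mathcal U$ does not halt on $\omega$. These inputs would then be recursively enumerable. If a verifiable sufficient condition missed only finitely many models satisfying Conditions 2.1–2.6, adding them to it would contradict the first assertion. ■

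The same proof applies to the stronger pair of Conditions 6.7–6.8 in [3], which require superadditivity of the tail sums of $P$ and of $\Phi^T$. Both hold in the first case of Theorem 2.

The construction has a simple interpretation. For an old system, repair in state $e$ is a marginal decision, and its advantage over successive horizons carries out the computation. State $e+2$ is repaired at an old age but left alone at a young one. Its incremental cost is therefore the constant $\mu$ in the first case and $\mu S_{n-1}$ in the second. Superadditivity at this state says that $S$ never exceeds $1$, that is, that the machine never halts. State $f$ turns a violation into a reversal of the repair decision at the next horizon.

Marginal decisions are essential here. Merge all ages beyond the last change in the data, so that the model is a finite Markov decision process. Suppose that, for the infinite horizon, the best type of action beats every other type by at least $\delta>0$ at each state-age pair. If $c$ bounds the absolute one-period costs, each term of the minimum in (1) is within $\alpha^Tc/(1-\alpha)$ of its limit. Once this quantity is below $\delta/2$, the optimal types no longer change. The control limit property is then decided by finitely many horizons. This is the turnpike argument of Shapiro [13].

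## 7. INFINITE-HORIZON CRITERIA

For an infinite horizon and a given finite life span, one can solve the model and inspect the optimal actions. We now show that this cannot be done uniformly in the life span, even when age enters only through compulsory replacement at $T^*$.

A *finite-life model* has nonnegative, age-independent data satisfying Conditions 2.1–2.5, with

$$P_{iN}=\kappa\in(0,1),\qquad C_{ik}=c_k>0,\qquad B_i=B,\qquad\kappa B>\max_iR_i.$$

Its life span $T^*<\infty$ is a parameter. In this section we also allow $\alpha=1$, which denotes the average cost criterion. A stationary policy is called optimal if it attains the minima in the corresponding optimality equations. When $P$ has positive entries, this agrees with the usual definition for the average cost as well.

Write $P_{ij}=(1-\kappa)\Pi_{ij}$ for $i,j<N$, and put $\gamma=\alpha(1-\kappa)$. Define $V_0=0$ and

$$W_n=R+\gamma\Pi V_{n-1},\quad K_n=\min_k[c_k+W_n(k)],\quad V_n=\min(W_n,K_n),\quad D_n=K_n-W_n.$$

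The functions $W_n$ and $V_n$ are increasing. Thus targets $k\ge i$ affect neither $V_n(i)$ nor the sign of $D_n(i)$. Condition 2.2 gives $D_1\ge0$.

**LEMMA 5:** *In a finite-life model, $D_1(i)=0$ implies $D_n(i)\le0$ for all $n$. A CLP is optimal for life span $T^*$ if and only if $D_n(i)\ge0$ for all $1\le n<T^*$ and all $i$ with $D_1(i)>0$.*

**PROOF:** If $D_1(i)=0$, then $c_k+R_k=R_i$ for some $k<i$. The first assertion follows from $W_n(i)-W_n(k)\ge R_i-R_k$.

Put $\tau_n=\sum_{k=0}^{n-1}\gamma^k$ and $G=(B+W_{T^*}(0))/\tau_{T^*}$. Then $G\ge(1-\gamma)B\ge\kappa B>\max_iR_i$. Define

$$\Psi(i,T^*-n)=V_n(i)-G\tau_n\quad(i<N),\qquad\Psi(N,t)=0.$$

Subtract $G$ from every one-period cost and use $\Psi$ as the future cost. Operating at $(k,T^*-n)$, with $n\ge1$, then has value $W_n(k)-G\tau_n$. This is negative, because $W_n\le\tau_n\max_iR_i$. Replacement has value $B+W_{T^*}(0)-G\tau_{T^*}=0$.

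Thus $(G,\Psi)$ solves the average cost equations when $\alpha=1$, and $\Psi+G/(1-\alpha)$ solves the discounted equations otherwise. Voluntary replacement is never optimal, and the sign of $D_n(i)$ determines the optimal actions at $(i,T^*-n)$.

If the stated inequalities hold, it is optimal to repair exactly in the states with $D_1(i)=0$. This is a CLP. If $D_1(i)>0>D_n(i)$ for some $n<T^*$, state $i$ must be repaired at age $T^*-n$ and left alone at age $T^*-1$. No CLP does this. ■

**THEOREM 3:** *For each of the two infinite-horizon criteria there is a segment of finite-life models, in which two repair targets suffice, such that a CLP is optimal in the model $\xi(\omega)$ if and only if $T^*\le n^*$. For finite-life models it is therefore undecidable whether a CLP is optimal for every finite life span. For one life span given in binary, the question is EXPTIME-complete.*

**PROOF:** Let $A_n=1/2$ for $n\equiv\nu\pmod L$, and $A_n=X+1$ otherwise. For $n\ge1$ put

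$$F_n=(h*A)_n-a_{n-1},\qquad u_n=A_n-x_{n-1}^+.$$

We have $F_1=1$. For $n\ge2$, lag $1$ or lag $2$ contributes at least $X+1$ to $(h*A)_n$. Hence $F$ is admissible. By (2),

$$(h*u)_n-F_n=x_{n-1}.\tag{16}$$

By Lemma 2, when $\xi=\xi(\omega)$ we have $u_n>0$ for $n<n^*$, and $u_{n^*}=-1/2$ if $n^*$ is finite.

We reuse the letters $s$ and $e$. Place the block $(h,F)$ on nodes $1,\dots,s$ and the block $(\varnothing,A)$ on nodes $s+1,\dots,e$, with input $u$. Put $b$ in column $e+1$ of $M$, and let row $e+1$ be zero. Obtain $\Pi$ from Lemma 3, with $\kappa=1/2$ and $N=e+2$. Set

$$
\begin{gathered}
R_0=0,\qquad\nabla R=r\ \text{ on the nodes},\qquad\nabla R(e+1)=\lambda u_1,\\
c_k=2\quad(k<s),\qquad c_k=1\quad(k\ge s),\qquad B=10.
\end{gathered}
$$

Since $W_n$ is increasing, only the targets $0$ and $s$ need be considered.

Suppose that $\nabla W_n=\Delta_n$ on the nodes, as is true for $n=1$. Lemma 4 and (16) give

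$$W_n(s)-W_n(0)=1+\lambda^nx_{n-1},\qquad W_n(e)-W_n(s)=1-\lambda^nA_n.$$

Thus $K_n=1+W_n(s)-\lambda^nx_{n-1}^+$ and

$$D_n(e)=\lambda^nu_n.\tag{17}$$

In particular, $D_1(i)>0$ for $i\le e$, $D_1(e+1)=0$, and $R_{e+1}=K_1\le2$. It follows that this is a finite-life model for every $\xi$.

If $u_n\ge0$, then $V_n=W_n$ through state $e$, and $V_n(e+1)=K_n$ by Lemma 5. Hence $\nabla V_n(e+1)=\lambda^nu_n$, and (3) and (4) continue the induction. Equation (17) therefore holds up to and including the first negative $u_n$. Lemma 5 now gives the first assertion, and undecidability follows.

The machine halts within $m$ steps exactly when no CLP is optimal for $T^*=mL$. This is a polynomial-time reduction, and EXPTIME is closed under complementation. Conversely, the criterion of Lemma 5 can be evaluated by rational arithmetic in time polynomial in $T^*$ and the length of the data. ■

In Theorem 3 the computation runs through the choice between two grades of repair. With one grade, the question becomes a known open problem. The *Positivity Problem* asks whether all terms of a given rational linear recurrence sequence are nonnegative. Ouaknine and Worrell [11] proved it decidable up to order five, and showed that decidability at order six would entail major advances in Diophantine approximation.

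**THEOREM 4:** *Consider finite-life models in which all $c_k$ are equal, so that only repair to state $0$ need be considered. For either infinite-horizon criterion, deciding whether a CLP is optimal for every finite life span is equivalent, under computable reductions, to the Positivity Problem.*

**PROOF:** Here $K_n=c_0+W_n(0)$. In the recursion for $V_n$, replace the minimum by $K_n$ when $D_1(i)=0$, and by $W_n(i)$ otherwise. The modified recursion is affine, so its advantages $\widetilde D_n(i)$ are rational linear recurrence sequences. They agree with $D_n(i)$ up to and including the first violation of the inequalities in Lemma 5. A CLP is therefore optimal for all life spans exactly when the sequences $\widetilde D_n(i)$ with $D_1(i)>0$ are all nonnegative. Interleaving them gives one instance of the Positivity Problem.

Conversely, take a rational linear recurrence sequence, prefix the term $1$, and multiply the $n$th term by $\rho^n$ for a rational $\rho>0$. These changes do not affect nonnegativity. Write the generating function of the resulting sequence as

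$$\sum_{n\ge1}u_nz^n=\frac{p(z)}{q(z)},\qquad q(0)=1.$$

For small $\rho$, the lowest nonzero coefficient of each polynomial is positive and exceeds the sum of the absolute values of the others. Hence

$$\sum_{n\ge1}F_nz^n=\frac{p(z)}{1-z},\qquad1+\sum_{n\ge1}g_nz^n=\frac{q(z)}{1-z}$$

define positive, eventually constant sequences with $u_n=F_n-(g*u)_n$.

Repeat the construction of Theorem 3 with the single block $(g,F)$ on nodes $1,\dots,e$ and with all $c_k=1$. The block has sum $1-\lambda^nu_n$. The same induction gives (17) up to and including the first negative $u_n$. By Lemma 5, a CLP is optimal for every life span exactly when $u$ is nonnegative. ■

## 8. CONCLUSIONS

The dependence of the superadditivity condition of [3] on the optimal cost function cannot be removed without losing some of the models it covers. Every verifiable condition that ensures control limits for all finite horizons must exclude infinitely many of them. In the replacement-only model, Condition 2.4 has no verifiable substitute that is necessary and sufficient. Under the infinite-horizon criteria, optimality of control limits for all life spans in finite-life models is undecidable with two grades of repair, and equivalent to the Positivity Problem with one.

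These results concern exact optimality. The decisive cost differences decay geometrically, and the number of states, although fixed, is large. We have not determined how few states suffice. It also remains open whether Corollary 1 holds when the transition matrix is required to be upper triangular or totally positive.
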